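\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\title{A short proof of exact recovery in\\ compressed sensing of sparse tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compressed sensing recovers a sparse vector from few linear measurements by
$\ell_1$ minimization. Friedland, Li, Schonfeld and Bernal treat a sparse tensor
that is measured separately in each mode, and recover it by a serial method
(GTCS-S) or by a parallelizable method (GTCS-P). The latter writes the measured
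tensor as a sum of rank-one terms and decodes every factor independently. We
give a short, direct proof that it is exact, under the original hypotheses. On
all the vectors that it receives in a given mode, the $\ell_1$ decoder acts as
one fixed matrix, and the theorem reduces to a single chain of equalities. The
induction on modes, the argument by contradiction, the unfoldings and the rank
arguments of the original proof are not needed. We also determine exactly which
tensors GTCS-P recovers from given measurement matrices.
\end{abstract}

\section{Introduction}

A vector, matrix or tensor is \emph{$k$-sparse} if no more than $k$ of its
entries are nonzero. Given $A\in\R^{m\times N}$ and measurements $y\in\R^m$, the
standard decoder of compressed sensing solves
\begin{equation}\label{BP}
P(A,y):\qquad \min_z\|z\|_1\quad\text{s.t.}\quad Az=y.
\end{equation}
It recovers every $k$-sparse $x$ from $y=Ax$ when $A$ has the null space property
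of order $k$, written NSP$_k$ \cite{CDD,FR}.

Suppose now that a $k$-sparse tensor $\cX\in\R^{N_1\times\cdots\times N_d}$ is
measured by one matrix $U_j\in\R^{m_j\times N_j}$ in each mode, so that the data
are
\begin{equation}\label{defY}
\cY=\cX\times_1U_1\cdots\times_dU_d
\end{equation}
(the notation is recalled in Sec.~\ref{tensors}). Kronecker compressed sensing
\cite{KCS} regards this as one large vector problem. Multi-way compressed sensing
\cite{MWCS} fits a low-rank model to $\cY$ and then decodes its factors; see
\cite{STBV} for later work of this kind. Generalized Tensor Compressed Sensing
(GTCS) \cite{FLS,FLSB} assumes only that each $U_j$ has NSP$_k$. Its serial
version decodes one mode after another. Its parallelizable version starts from
\emph{any} decomposition of $\cY$ into rank-one terms whose factors lie in the
fiber spaces of $\cY$, and decodes the factors one at a time. The main theorem,
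\cite[Theorem~6]{FLSB} and \cite[Theorem~3.4]{FLS}, says that the decoded terms
add up to $\cX$.

The only earlier proof that we know is the one given in those two papers. It
supposes that the output differs from $\cX$, unfolds the difference in one mode,
and takes a rank decomposition of the resulting matrix. An auxiliary result on
linear independence then removes one measurement matrix, and an induction on the
modes leads to a contradiction.

Our objective is to replace this by a computation of the output. Although
$\ell_1$ decoding is nonlinear, it coincides with a matrix $L_j$ on all the
mode-$j$ factors. Hence the output is $\cY\times_1L_1\cdots\times_dL_d$, whatever
decomposition was chosen, and this tensor is $\cX$.

The ingredients are standard. Part (i) of Lemma~\ref{linear} is the classical
null space argument \cite[Sec.~4.1]{FR}, which we include for completeness.
Inverting a Kronecker product factor by factor is textbook multilinear algebra.
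Its closest use in this setting is by Caiafa and Cichocki
\cite[Theorem~III.1]{CC}, who reconstruct a tensor of low multilinear rank by a
formula of the form $\cY\times_1L_1\cdots\times_dL_d$. They compute their matrices
from further measurements, and use neither sparsity nor $\ell_1$ minimization. What
we add is the observation that the independent $\ell_1$ problems of GTCS-P evaluate
such a formula.

As in \cite{FLSB}, matrices come first and tensors second. The matrix case is only
an illustration: the whole proof of the main theorem consists of
Lemma~\ref{linear} and the paragraph following Theorem~\ref{GTCSP}. The serial
theorems are included so that all the exact recovery results of \cite{FLSB} are
covered; for them the argument is essentially the original one. The separate
estimates of \cite{FLSB} for noisy data are not discussed here.

\section{Compressed Sensing of Matrices}

\subsection{Vector and Matrix Notation}

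Put $[N]=\{1,\ldots,N\}$. For $x\in\R^N$ and $S\subseteq[N]$, let $x_S$ be the
restriction of $x$ to $S$, and let $S^c=[N]\setminus S$. We write $R(X)$ for the
span of the columns of a matrix $X$. A matrix $A\in\R^{m\times N}$ has NSP$_k$ if
\[
\|h_S\|_1<\|h_{S^c}\|_1\qquad\text{whenever } Ah=0,\quad h\ne0,\quad |S|\le k.
\]
For $k\le N$ it is equivalent to test only $|S|=k$, since enlarging $S$ makes the
inequality harder to satisfy.

\begin{lemma}\label{linear}
Let $A\in\R^{m\times N}$ have NSP$_k$.
\begin{enumerate}
\item[(i)] Every $k$-sparse $x$ is the unique solution of $P(A,Ax)$.
\item[(ii)] If $V\subseteq\R^N$ is a subspace consisting of $k$-sparse vectors,
there is a matrix $L$ such that $LAx=x$ for all $x\in V$. For each $y\in AV$, the
unique solution of $P(A,y)$ is $Ly$, and it lies in $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S$ be the support of $x$. Any other feasible point is $x+h$ with $Ah=0$ and
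$h\ne0$, and
\[
\|x+h\|_1\ge\|x\|_1-\|h_S\|_1+\|h_{S^c}\|_1>\|x\|_1 .
\]
This proves (i). In particular $Ax$ determines $x$ for $x\in V$, so
$A\colon V\to AV$ is invertible. Let $L$ be any linear extension of its inverse to
$\R^m$. Then (ii) follows from (i).
\end{proof}

\subsection{Noiseless Recovery}

In this subsection $X\in\R^{N_1\times N_2}$ is $k$-sparse, $U_1$ and $U_2$ have
NSP$_k$, and $Y=U_1XU_2^T$. Since $X$ has at most $k$ nonzero rows and at most $k$
nonzero columns, all vectors in $R(X)$ and in $R(X^T)$ are $k$-sparse.

\subsubsection{Serial Recovery of Matrices (CSM-S)}

The serial method decodes columns and then rows.

\begin{theorem}[CSM-S, {\cite[Theorem~1]{FLSB}}]
Replace each column $y$ of $Y$ by a solution of $P(U_1,y)$. Then replace each row
$w^T$ of the result by the transpose of a solution of $P(U_2,w)$. All these
solutions are unique and $k$-sparse, and the final matrix is $X$.
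\end{theorem}

\begin{proof}
Apply Lemma~\ref{linear}(i) to the columns of $XU_2^T$, which lie in $R(X)$, and
then to the rows of $X$.
\end{proof}

\subsubsection{Parallelizable Recovery of Matrices (CSM-P)}

The parallelizable method decodes the factors of a rank decomposition.

\begin{theorem}[CSM-P, {\cite[Theorem~2]{FLSB}}]
Let $Y=\sum_{i=1}^K b_i^{(1)}(b_i^{(2)})^T$ with $K=\operatorname{rank}Y$. Each
problem $P(U_j,b_i^{(j)})$ has a unique solution $w_i^{(j)}$, this solution is
$k$-sparse, and $X=\sum_{i=1}^K w_i^{(1)}(w_i^{(2)})^T$.
\end{theorem}

\begin{proof}
The span of the $K$ vectors $b_i^{(1)}$ contains the $K$-dimensional space $R(Y)$,
so $b_i^{(1)}\in R(Y)\subseteq U_1R(X)$. Likewise $b_i^{(2)}\in U_2R(X^T)$.
Lemma~\ref{linear}(ii), applied to $R(X)$ and $R(X^T)$, gives unique $k$-sparse
solutions $w_i^{(j)}=L_jb_i^{(j)}$, and
\[
\sum_{i=1}^K w_i^{(1)}(w_i^{(2)})^T=L_1YL_2^T=(L_1U_1)X(L_2U_2)^T=X.\qedhere
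\]
\end{proof}

\section{Compressed Sensing of Tensors}

\subsection{Tensor Notation}\label{tensors}

\begin{definition}[Fibers and Fiber Spaces]
A \emph{mode-$j$ fiber} of $\cT=[t_{i_1,\ldots,i_d}]$ is a vector obtained by
letting $i_j$ vary while the other indices stay fixed. The span of the mode-$j$
fibers is the \emph{fiber space} $R_j(\cT)$.
\end{definition}

\begin{definition}[Outer Product]
The tensor $v_1\circ\cdots\circ v_d$ has entries $(v_1)_{i_1}\cdots(v_d)_{i_d}$.
\end{definition}

\begin{definition}[Mode-$j$ Product]
The tensor $\cT\times_jA$ is obtained by multiplying every mode-$j$ fiber of $\cT$
by the matrix $A=[a_{pq}]$:
\[
(\cT\times_jA)_{i_1,\ldots,i_d}
=\sum_q a_{i_jq}\,t_{i_1,\ldots,i_{j-1},q,i_{j+1},\ldots,i_d}.
\]
\end{definition}

The usual rules can be read off from this formula. Products in different modes
commute, and $(\cT\times_jA)\times_jB=\cT\times_j(BA)$. The map
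$\cT\mapsto\cT\times_jA$ is linear, and in an outer product it replaces $v_j$ by
$Av_j$. Finally, for $l\ne j$, the mode-$j$ fibers of $\cT\times_lA$ are linear
combinations of those of $\cT$. Thus
\begin{equation}\label{fibers}
R_j(\cT\times_jA)=A\,R_j(\cT),\qquad
R_j(\cT\times_lA)\subseteq R_j(\cT)\quad(l\ne j).
\end{equation}

\subsection{Noiseless Recovery}

\subsubsection{Serial Recovery of Tensors (GTCS-S)}

The serial method treats the modes in turn.

\begin{theorem}[GTCS-S, {\cite[Theorem~5]{FLSB}}]\label{GTCSS}
Suppose that $\cX$ is $k$-sparse and that $U_1,\ldots,U_d$ have NSP$_k$. Start
from the tensor $\cY$ of Eq.~\eqref{defY}. For $j=1,\ldots,d$, replace each
mode-$j$ fiber $y$ of the current tensor by a solution of $P(U_j,y)$. All these
solutions are unique and $k$-sparse, and the final tensor is $\cX$.
\end{theorem}

\begin{proof}
Put $\cZ_j=\cX\times_{j+1}U_{j+1}\cdots\times_dU_d$, so that $\cZ_0=\cY$,
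$\cZ_d=\cX$ and $\cZ_{j-1}=\cZ_j\times_jU_j$. By Eq.~\eqref{fibers}, the mode-$j$
fibers of $\cZ_j$ are combinations of those of $\cX$, which have at most $k$
nonzero entries altogether. So they are $k$-sparse, and by Lemma~\ref{linear}(i)
step $j$ turns $\cZ_{j-1}$ into $\cZ_j$.
\end{proof}

Note that it suffices for $U_j$ to have NSP$_{k_j}$ if the mode-$j$ fibers of
$\cZ_j$ are $k_j$-sparse, as remarked in \cite{FLSB}.

\subsubsection{Parallelizable Recovery of Tensors (GTCS-P)}

We now come to the main theorem.

\begin{theorem}[GTCS-P, {\cite[Theorem~6]{FLSB}}]\label{GTCSP}
Suppose that $\cX\in\R^{N_1\times\cdots\times N_d}$ is $k$-sparse and that
$U_1,\ldots,U_d$ have NSP$_k$. Write the tensor $\cY$ of Eq.~\eqref{defY} in any
way as
\begin{equation}\label{decY}
\cY=\sum_{i=1}^K b_i^{(1)}\circ\cdots\circ b_i^{(d)},\qquad b_i^{(j)}\in R_j(\cY).
\end{equation}
Then each problem $P(U_j,b_i^{(j)})$ has a unique solution $w_i^{(j)}$. This
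solution is $k$-sparse and lies in $R_j(\cX)$, and
\begin{equation}\label{decX}
\cX=\sum_{i=1}^K w_i^{(1)}\circ\cdots\circ w_i^{(d)}.
\end{equation}
\end{theorem}

\begin{proof}
The nonzero entries of $\cX$ involve at most $k$ values of the $j$-th index, so
every vector in $R_j(\cX)$ is $k$-sparse. Let $L_j$ be the matrix given by
Lemma~\ref{linear}(ii) for $U_j$ and $R_j(\cX)$. By Eq.~\eqref{fibers},
$b_i^{(j)}\in R_j(\cY)\subseteq U_jR_j(\cX)$. Hence the unique solution of
$P(U_j,b_i^{(j)})$ is $w_i^{(j)}=L_jb_i^{(j)}\in R_j(\cX)$, and
\[
\sum_{i=1}^K w_i^{(1)}\circ\cdots\circ w_i^{(d)}
=\cY\times_1L_1\cdots\times_dL_d
=\cX\times_1(L_1U_1)\cdots\times_d(L_dU_d)=\cX,
\]
where the last equality holds because $L_jU_j$ fixes every mode-$j$ fiber of
$\cX$.
\end{proof}

Note that the same proof gives the relaxed form stated in \cite{FLSB}, in which
the vectors of $R_j(\cX)$ are $k_j$-sparse and $U_j$ has NSP$_{k_j}$. The matrices
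$L_j$ depend on $\cX$, but they occur only in the proof, and the algorithm does
not need to know them.

Note also that a decomposition as in Eq.~\eqref{decY} always exists. If $Q_j$ is a
projection onto $R_j(\cY)$, then $\cY=\cY\times_1Q_1\cdots\times_dQ_d$. So one may
write $\cY$ as any sum of outer products and apply $Q_j$ to the $j$-th factor of
each term.

\section{Conclusion}

GTCS-P is exact because all the mode-$j$ factors of $\cY$ are measurements of
vectors from one subspace of sparse vectors, and on those measurements $\ell_1$
decoding is the linear inverse of $U_j$. Decoding the factors therefore amounts to
applying one linear map to $\cY$. This explains why the choice of decomposition
does not matter, and why its length need not be the tensor rank. The argument is
the same for every order $d$. Sparsity and the null space property enter only
through the fact that each vector of $R_j(\cX)$ is decoded correctly, and the
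Appendix shows that this much is also necessary.

\section*{Appendix}

The following characterization is not used above. In it, no assumption is made on
$\cX$ or on the $U_j$. The problems $P(U_j,b)$ with $b\in R_j(\cY)$ are feasible
by Eq.~\eqref{fibers}, so they have solutions, possibly more than one.

\begin{proposition}
For $\cY$ as in Eq.~\eqref{defY}, the following are equivalent.
\begin{enumerate}
\item[(a)] For each $j\in[d]$, every $v\in R_j(\cX)$ is the unique solution of
$P(U_j,U_jv)$.
\item[(b)] Eq.~\eqref{decX} holds for every decomposition as in Eq.~\eqref{decY}
and every choice of solutions $w_i^{(j)}$ of $P(U_j,b_i^{(j)})$.
\end{enumerate}
\end{proposition}

\begin{proof}
If (a) holds, use it in place of Lemma~\ref{linear}(i) to construct the matrices
$L_j$. The proof of Theorem~\ref{GTCSP} then gives (b).

Assume (b), and fix a decomposition and solutions $w_i^{(j)}$. If $\cY=0$, then
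all $b_i^{(j)}$ and $w_i^{(j)}$ vanish, so $\cX=0$ and (a) holds. Let $\cY\ne0$;
by symmetry it is enough to treat $j=1$. For $l\ge2$ choose a nonzero
$c_l\in R_l(\cY)$ and a solution $z_l$ of $P(U_l,c_l)$. Then $z_l\ne0$.

Let $v\in R_1(\cX)$, and let $z$ be any solution of $P(U_1,U_1v)$. By
Eq.~\eqref{decX} there are scalars $t_i$ with $v=\sum_it_iw_i^{(1)}$, and so
$U_1v=\sum_it_ib_i^{(1)}\in R_1(\cY)$. Append to the decomposition the terms
\[
(U_1v)\circ c_2\circ\cdots\circ c_d
\qquad\text{and}\qquad
(-t_ib_i^{(1)})\circ c_2\circ\cdots\circ c_d,\quad i\in[K].
\]
They sum to zero, so the result is again a decomposition as in Eq.~\eqref{decY}.
Decode $U_1v$ as $z$, each $c_l$ as $z_l$, and $-t_ib_i^{(1)}$ as $-t_iw_i^{(1)}$,
which is a solution by homogeneity of the norm. The output changes by
$(z-v)\circ z_2\circ\cdots\circ z_d$. By (b) this tensor vanishes, and hence
$z=v$.
\end{proof}

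\end{document}
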